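# Forward Propagation in the Phase Separation Binary Classifier as an Averaging Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Monteiro (2020), the global existence of forward propagation in the Phase Separation Binary Classifier (PSBC). Of the three roots of the cubic reaction term, two always lie on the same side of the current state. An Euler step is therefore a convex combination of that state and the remaining root. Together with the discrete maximum principle, whose proof is included, this gives the theorem.

The argument also gives a stronger statement. Features never leave the convex hull of $0$, $1$ and the trainable weights, so the margin in the original bounds can be dropped. The time step may be $\sqrt3$ times larger, and the resulting constant is optimal for this conclusion.

## 1. Introduction

A classifier built from layers is useful only if data can travel from the first layer to the last without overflow. With bounded activation functions this is automatic. With polynomial ones it needs a proof, since iterating a cubic can produce enormous values in a few steps.

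The PSBC, introduced by Monteiro (2020), is of the second kind. Its $N_t$ layers are time steps of a discretized Allen–Cahn equation, accompanied by a discretized ordinary differential equation. For $0\le n\le N_t-1$,

$$
U_m^{n+1}-\varepsilon^2\left(U_{m-1}^{n+1}-2U_m^{n+1}+U_{m+1}^{n+1}\right)=U_m^n+\Delta^{\mathrm u}f(U_m^n;\alpha_m^n),\qquad 1\le m\le N_u, \tag{1.1a}
$$

$$
P_j^{n+1}=P_j^n+\Delta^{\mathrm p}f(P_j^n;\beta_j^n),\qquad 1\le j\le N_p, \tag{1.1b}
$$

where $f(u;w)=u(1-u)(u-w)$. The viscosity $\varepsilon$ and the time steps $\Delta^{\mathrm u},\Delta^{\mathrm p}$ are non-negative. The *trainable weights* $\alpha^n\in\mathbb R^{N_u}$ and $\beta^n\in\mathbb R^{N_p}$ are arbitrary. The initial conditions are

$$
U^0=X\in[0,1]^{N_u},\qquad P^0=\left(\tfrac12,\dots,\tfrac12\right). \tag{1.2}
$$

Boundary conditions are Neumann ($U_0=U_2$, $U_{N_u+1}=U_{N_u-1}$) or periodic ($U_0=U_{N_u}$, $U_{N_u+1}=U_1$). When $N_u=1$, both boundary values are taken to be $U_1$. Solving (1.1)–(1.2) is called *forward propagation*.

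**Definition 1 (Hull of the weights).** For $-1\le k\le N_t-1$, let $\mathcal R_\alpha^k=[L_\alpha^k,R_\alpha^k]$ be the smallest interval containing $0$, $1$ and all entries of $\alpha^0,\dots,\alpha^k$. In particular, $\mathcal R_\alpha^{-1}=[0,1]$. The interval $\mathcal R_{\alpha,m}^k$ is defined in the same way from the $m$-th entries alone, and $\mathcal R_\beta^k$ from the weights $\beta$.

The theorem in question (Monteiro, 2020, Proposition 13) assumes the *Invariant Region Enforcing Condition*

$$
\Delta^{\mathrm u}\operatorname{diam}\left(\mathcal R_\alpha^{N_t-1}\right)^2\le\frac1{\sqrt3}, \tag{1.3}
$$

and concludes that, for every $\varepsilon\ge 0$, every $m$ and $0\le k\le N_t$,

$$
L_\alpha^{k-1}-\Delta^{\mathrm u}M_\alpha^{k-1}\le U_m^k\le R_\alpha^{k-1}+\Delta^{\mathrm u}M_\alpha^{k-1}. \tag{1.4}
$$

The same is asserted for $P$, $\beta$ and $\Delta^{\mathrm p}$. In that statement $M_\alpha^k$ is the diameter of the hull. In its versions for $\varepsilon=0$ (Proposition 8, which is entry by entry, and Corollary 9), it is the cube of the diameter. We prove all three statements with $M=0$ and with $1$ in place of $1/\sqrt3$.

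### 1.1 Mathematical setting: invariant regions for difference schemes

Invariant regions for reaction-diffusion systems were developed by Chueh, Conley and Smoller (1977) and carried over to finite differences by Hoff (1978). For the semi-implicit Allen–Cahn scheme with a fixed nonlinearity, a maximum principle is due to Tang and Yang (2016). Tang (2020, Theorem 2.1) gives a very short proof for general potentials, assuming that the Euler map $u\mapsto u+\Delta f(u)$ is non-decreasing. Nonautonomous reaction terms on lattices are studied by Slavík, Stehlík and Volek (2019).

Monotonicity is not available here: under (1.3) the Euler map can decrease on part of the hull (Section 3). The only earlier proof of (1.4) known to us is Monteiro's. It allows the solution to overshoot the hull and then controls the overshoot on a larger interval. We show that there is no overshoot.

Several of our ingredients are standard. Handling reaction and diffusion one after the other follows Monteiro, who credits Hoff. The treatment of diffusion is the classical argument at an extremal index, found also in Tang (2020). Obtaining bounds by writing a scheme as a convex combination is a familiar device (Harten, 1983; Shu and Osher, 1988). Closest to our reaction step, Li and Huang (2016, Theorem 3.1) prove non-negativity for Nagumo-type equations by factoring out the fixed root $0$. What we add is to let the state decide which root is factored out.

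### 1.2 Outline of the paper

Section 2 explains the idea and states the results, first without diffusion and then with it. Section 3 tests the step condition on two examples, and Section 4 discusses the original proof and some extensions. The complete proof is in Appendices A and B and relies on no cited result.

### 1.3 Notation

Superscripts $n$ and $k$ index layers, and subscripts index entries. We write $\operatorname{diam}[L,R]=R-L$. For a vector $V$, the symbols $\min V$ and $\max V$ denote its smallest and largest entries.

## 2. The reasoning behind the proof

### 2.1 A look at the reaction term

The model gives different roles to the phases $0$, $1$ and the threshold $w$, but the nonlinearity is symmetric in them:

$$
f(u;w)=(0-u)(1-u)(w-u).
$$

Hence, for any ordering $a,b,c$ of the roots $0,1,w$, listed with multiplicity,

$$
u+\Delta f(u;w)=(1-\theta)\,u+\theta\,c,\qquad\text{where}\quad\theta=\Delta\,(a-u)(b-u). \tag{2.1}
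$$

We can always order the roots so that $\theta\ge0$, and a bound on the time step gives $\theta\le1$. The Euler step then moves $u$ toward the root $c$ without passing it.

### 2.2 Forward propagation without diffusion ($\varepsilon=0$)

When $\varepsilon=0$ the entries do not interact, and each is confined by its own weights.

**Proposition 2 (Invariance of the hull, inviscid case).** *Let $\varepsilon=0$ and $X\in[0,1]^{N_u}$. If $\Delta^{\mathrm u}\operatorname{diam}(\mathcal R_{\alpha,m}^{N_t-1})^2\le1$ for an index $m$, then*

$$
U_m^k\in\mathcal R_{\alpha,m}^{k-1}\qquad\text{for all }0\le k\le N_t.
$$

*In particular, $|U_m^k|\le\operatorname{diam}(\mathcal R_{\alpha,m}^{k-1})$.*

Every hull has diameter at least $1$, so this contains Proposition 8 of Monteiro (2020), including its final bound $|U_m^k|\le(1+\Delta^{\mathrm u})\operatorname{diam}(\mathcal R_{\alpha,m}^{k-1})^3$.

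### 2.3 Forward propagation with diffusion ($\varepsilon\ge0$)

Implicit diffusion mixes the entries, but it neither raises their maximum nor lowers their minimum. It is thus enough to use one interval for all of them.

**Proposition 3 (Global existence and invariance of the hull, general case).** *Let $\varepsilon\ge0$, take Neumann or periodic boundary conditions, and assume that*

$$
\Delta^{\mathrm u}\operatorname{diam}\left(\mathcal R_\alpha^{N_t-1}\right)^2\le1,\qquad \Delta^{\mathrm p}\operatorname{diam}\left(\mathcal R_\beta^{N_t-1}\right)^2\le1. \tag{2.2}
$$

*Then (1.1)–(1.2) has a unique solution, and for all $m$, $j$ and $0\le k\le N_t$,*

$$
U_m^k\in\mathcal R_\alpha^{k-1},\qquad P_j^k\in\mathcal R_\beta^{k-1}. \tag{2.3}
$$

Condition (1.3) and its analogue for $\beta$ imply (2.2), while (2.3) implies (1.4) and its analogue for $P$ with any $M\ge0$. Proposition 13 and Corollary 9 of Monteiro (2020) therefore follow in full.

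## 3. The step condition in two examples

Neither example is needed for the proof.

**The constant in (2.2) is optimal.** Take $N_t=1$ and $\alpha^0=0$, so that the hull is $[0,1]$. Given $\Delta^{\mathrm u}>1$, choose $x\in(0,1)$ with $\Delta^{\mathrm u}x^2>1$, and let $X=(x,\dots,x)$. Diffusion leaves constant vectors unchanged, so for every $\varepsilon$,

$$
U_m^1-1=(1-x)\left(\Delta^{\mathrm u}x^2-1\right)>0.
$$

Thus Proposition 3 is false if the $1$ in (2.2) is replaced by any larger constant.

**The Euler map need not be monotone under (1.3).** Suppose that the hull is $[0,R]$ and that some weight equals $0$. The derivative of $u\mapsto u+\Delta f(u;0)$ at $u=R$ is $1-\Delta(3R^2-2R)$. For $R=2$ and $\Delta=1/(4\sqrt3)$, which satisfy (1.3), it equals $1-2/\sqrt3<0$. Letting $R\to\infty$ shows that an argument requiring monotonicity on the hull cannot reach a constant above $1/3$ in (1.3). Such an argument does not recover the original theorem.

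## 4. Discussion, extensions and an open question

### 4.1 Comparison with the original proof

Monteiro's argument first bounds the distance by which one step may leave the hull. It then proves that an enlarged interval is invariant, through a case analysis on the signs of consecutive iterates (Lemma 17 there). This leads to the inequality $-z^4+z^3+2z-1\ge0$ on $[1,1+1/\sqrt3]$ (Lemma 16), which is the source of the constant in (1.3).

Identity (2.1) replaces all of these steps. Normalized data never reach the margin of the enlarged interval, so the dynamics there need not be studied.

### 4.2 Other diffusion operators

Lemma 4 below uses only that the diffusion term is linear and is non-positive at a largest entry. Proposition 3 therefore holds with the second difference replaced by $\sum_l a_{ml}(U_l-U_m)$, for any coefficients $a_{ml}\ge0$, which may change from layer to layer. This covers the five-point Laplacian on two-dimensional images and trainable graph Laplacians.

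### 4.3 Larger time steps

The first example of Section 3 shows a solution leaving the hull, which is weaker than blow-up. We have not determined the largest constant in (2.2) for which solutions stay bounded independently of $N_t$.

## Appendix A. The discrete maximum principle

**Lemma 4 (Diffusion step).** *For every $V\in\mathbb R^N$, with either boundary condition, the system*

$$
U_m-\varepsilon^2(U_{m-1}-2U_m+U_{m+1})=V_m,\qquad1\le m\le N,
$$

*has exactly one solution, and $\min V\le U_m\le\max V$ for all $m$.*

**Proof.** Let $U$ be a solution and $U_m$ its largest entry. Both $U_{m-1}$ and $U_{m+1}$ are entries of $U$, even at the boundary. The term in parentheses is thus non-positive, so $\max U=U_m\le V_m\le\max V$. Applying this to $-U$ and $-V$ gives $\min U\ge\min V$. In particular $V=0$ forces $U=0$, so this square linear system is uniquely solvable for every $V$. ∎

## Appendix B. Proofs

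### B.1 An averaging lemma

**Lemma 5 (Reaction step).** *Let $I$ be a bounded interval containing $0$, $1$, $w$ and $u$. If $0\le\Delta\operatorname{diam}(I)^2\le1$, then $u+\Delta f(u;w)\in I$.*

**Proof.** Among the three numbers $0,1,w$, some two are both $\le u$ or both $\ge u$. Call them $a$ and $b$, and call the third $c$. Then

$$
0\le\theta:=\Delta(a-u)(b-u)\le\Delta\operatorname{diam}(I)^2\le1.
$$

Since $f(u;w)=(a-u)(b-u)(c-u)$, we have $u+\Delta f(u;w)=(1-\theta)u+\theta c$, a convex combination of two points of $I$. ∎

### B.2 Proof of the results in Section 2

**Proof of Proposition 3.** The entries of $U^0$ lie in $[0,1]=\mathcal R_\alpha^{-1}$. Suppose that $n\le N_t-1$ and that the entries of $U^n$ lie in $\mathcal R_\alpha^{n-1}$. The interval $I=\mathcal R_\alpha^n$ then contains $0$, $1$, $\alpha_m^n$ and $U_m^n$ for every $m$. As $I\subset\mathcal R_\alpha^{N_t-1}$, condition (2.2) gives $\Delta^{\mathrm u}\operatorname{diam}(I)^2\le1$.

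By Lemma 5, the right-hand side of (1.1a) lies in $I$ for every $m$. By Lemma 4, $U^{n+1}$ exists, is unique and has its entries in $I$. This completes the induction.

The claim for $P$ is the case $\varepsilon=0$ of what was just proved, with $\beta$, $\Delta^{\mathrm p}$ and $P^0$ in place of $\alpha$, $\Delta^{\mathrm u}$ and $X$. ∎

**Proof of Proposition 2.** For $\varepsilon=0$, the $m$-th equation of (1.1a) is itself an instance of (1.1a) with $N_u=1$, whose hulls are $\mathcal R_{\alpha,m}^k$. The induction above applies to it. The bound on $|U_m^k|$ follows because each hull contains $0$. ∎
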